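\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\leads}{\rightsquigarrow}

\title{\LARGE\bf Trading Rounds for Long-Range Links in Distributed Strong Connectivity Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly connected network with $\alpha$ source and $\beta$ target components needs $\gamma=\max\{\alpha,\beta\}$ new links to become strongly connected. Existing distributed protocols find such links with the help of further long-range contacts, which are not counted. We ask how many rounds are needed when every long-range contact counts as a permanent one-way link. A round consists of flooding with unbounded messages followed by link additions, and the agents know a bound $N$ on their number. We give a randomized protocol that opens at most $(1+\varepsilon)\gamma+1$ links in expectation in $\bigO(\varepsilon^{-1}\log^3(N/\varepsilon))$ rounds. We also show that a budget of $\gamma+x$ links can force $(\gamma-1)/(x+1)$ rounds. Saving the last link is much more expensive. Suppose that $\gamma$ is known, that $3\gamma^2\le N\le\gamma^{\bigO(1)}$, and that success is required with probability $2/3$. Then $\gamma+1$ links can be achieved in $\bigO(\gamma\log^3\gamma)$ rounds, whereas exactly $\gamma$ links take $\Theta(\gamma^2)$ rounds in the worst case.
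\end{abstract}

\section{Introduction}

Many consensus and optimization schemes for multi-agent systems presuppose a strongly connected communication digraph. If the short-range network lacks this property, the agents must open long-range links, which are expensive. Eswaran and Tarjan~\cite{ET} determined how many links a central planner needs (see~\cite{Rag} for a correction to their construction). For a weakly connected digraph with $\alpha$ source and $\beta$ target components, the answer is $\gamma=\max\{\alpha,\beta\}$.

Atman and Gusrialdi~\cite{AG1,AG2} studied the distributed problem. They first add a possibly larger set of links, after which a leader can compute a minimum one. Ramos, Po\c{c}as and Pequito~\cite{RPP} proposed to build a minimum set incrementally, in $\bigO(\min\{\alpha,\beta\})$ rounds of flooding and link addition. In each of their rounds, however, every target component contacts every source component upstream of it. The first round alone can use $\alpha\beta$ long-range contacts, and these contacts would already make the network strongly connected.

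This suggests a question: \emph{if every long-range contact is counted, how close to $\gamma$ can the agents get in a given number of rounds?} The difficulty is that an agent sees only what lies upstream of it. To stay near $\gamma$, nearly the same links must serve both to explore the network and to form the solution.

Related trade-offs have been studied in resource discovery~\cite{HLL,AD} and in actively dynamic networks~\cite{MSS}. Those works bound messages or edge activations asymptotically in the size of the network. They do not compare the number of links with the optimum of the given instance.

Our main contribution is an answer to the question, up to logarithmic factors. It concerns randomized protocols on weakly connected digraphs, with flooding rounds and unbounded messages. Unlike~\cite{RPP}, we give the agents a bound $N$ on their number.
\begin{itemize}
\item For $0<\varepsilon\le1$, at most $(1+\varepsilon)\gamma+1$ links in expectation can be achieved in $\bigO(\varepsilon^{-1}\log^3(N/\varepsilon))$ rounds (Theorem~\ref{th:main}).
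\item On some networks, $\gamma+x$ links require $(\gamma-1)/(x+1)$ rounds (Theorem~\ref{th:lin}).
\item Exactly $\gamma$ links with probability $2/3$ require $\Omega(\gamma^2)$ rounds on networks with at most $3\gamma^2$ agents. This is tight when $\gamma$ is known and $N$ is polynomial in $\gamma$ (Theorems~\ref{th:exact} and~\ref{th:quad}).
\end{itemize}
To our knowledge, no earlier protocol has a near-optimal guarantee on all long-range contacts in polylogarithmically many rounds, and no round lower bounds were known for this problem.

Several ingredients are borrowed. Flooding rounds, representatives and single target-to-source moves follow~\cite{RPP}. Halving the number of clusters by random contraction is standard in parallel graph algorithms~\cite{MR}. Raising a transmission probability slowly in order to avoid collisions is used in contention resolution~\cite{BCY,BY}.

\section{Problem statement}

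Let $\G=(\mathcal V,\mathcal E)$ be a weakly connected digraph, where $(u,v)\in\mathcal E$ means that $u$ can send to $v$. We suppose that $\G$ is not strongly connected, since otherwise our protocols open no links. A strongly connected component (SCC) is an \emph{s-SCC} if no edge enters it, and a \emph{t-SCC} if no edge leaves it. Their numbers are $\alpha$ and $\beta$, and $\gamma=\max\{\alpha,\beta\}$.

\begin{assumption}\label{as:id}
Agents have distinct IDs. Each initially knows its own ID, those of its in- and out-neighbors, and a common bound $N\ge|\mathcal V|$.
\end{assumption}

\begin{assumption}\label{as:link}
An agent can open a permanent one-way \emph{link} to any agent whose ID it initially knew or has received. Messages travel only along edges and links, in their direction.
\end{assumption}

\begin{assumption}\label{as:round}
Time is divided into synchronous \emph{rounds}. In each round, the agents first draw private random numbers. Every agent then learns the full state of each agent that has a path to it in the current network. Finally, the agents open links simultaneously.
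\end{assumption}

A round can be carried out by flooding in $\bigO(N)$ communication steps. Message size and local computation are not restricted.

\smallskip\noindent\textbf{Problem.}
\emph{Under Assumptions~\ref{as:id}--\ref{as:round}, let $L$ be the total number of links opened. How many rounds are needed to obtain a strongly connected network with $L\le\gamma+x$?}
\smallskip

The agent with least ID in an s-SCC of $\G$ is called a \emph{source}, and the one in a t-SCC of $\G$ a \emph{target}. They keep these names when links are added. We write $u\leads v$ if there is a path, possibly of length zero, from $u$ to $v$ \emph{in $\G$}. For a set $g$, we write $u\leads g$ if $u\leads v$ for some $v\in g$. We say that $u$ \emph{reaches} $v$ if there is a path in the \emph{current} network.

If $u$ reaches $v$, then $v$ sees everything that $u$ sees. Hence $v$ can reproduce any choice made by $u$ and act on it in the same round.

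\section{Rounds versus Links in Distributed Graph Augmentation}

We first introduce the structure that the agents maintain. Next, we describe a protocol with four phases, analyze it in Theorem~\ref{th:main}, and give an exact variant in Theorem~\ref{th:exact}. Theorems~\ref{th:lin} and~\ref{th:quad} are the lower bounds, and Corollary~\ref{cor} combines the four results.

\begin{lemma}[\cite{ET}]\label{lem:ET}
The minimum number of links that make $\G$ strongly connected is $\gamma$.
\end{lemma}

The sources are partitioned into \emph{classes}, each with a distinguished member called its \emph{root}. The targets are partitioned into \emph{groups}, each with a distinguished member called its \emph{leader}. A class is either \emph{active} or \emph{stored}. A class $A$ and a group $g$ are \emph{adjacent} if $s\leads g$ for some $s\in A$. We maintain three invariants.
\begin{itemize}
\item[(I1)] A root reaches every member of its class. Every member of a group reaches its leader.
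\item[(I2)] The bipartite adjacency graph of active classes and groups is connected. A stored class is adjacent to exactly one group.
\item[(I3)] Any two members of a class are joined by a sequence of members in which consecutive terms $s,s'$ satisfy $s\leads g$ and $s'\leads g$ for some group $g$.
\end{itemize}

Initially, all classes and groups are singletons and all classes are active. To check (I2), note that the sources upstream of an agent and the targets downstream of it lie in one component of the adjacency graph. This component is the same at both ends of an edge, and $\G$ is weakly connected.

By (I1), the root of a class reaches the leader of every adjacent group. A leader acts for its group $g$. It will know the members of $g$ and, for every source $s\leads g$, the root and status of the class of $s$.

In each SCC of $\G$ that is not a t-SCC, fix the lexicographically first leaving edge. Following these edges from an agent $v$ leads to a t-SCC, whose target we call $\varphi(v)$. Since $v\leads\varphi(v)$, the leader of $g$ can recognize all $v$ with $\varphi(v)\in g$.

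\begin{prop}\label{p:exit}
Let $A$ be adjacent to $g$. The leader of $g$ can decide whether $A$ is adjacent to another group. If it is, the leader can name an agent $v$, called an \emph{exit} of $(g,A)$, such that the group containing $\varphi(v)$ is adjacent to $A$ and differs from $g$.
\end{prop}

\begin{proof}
The leader knows $U=\{u:u\leads g\}$ and all edges with tail in $U$. It searches for a path of $\G$ that starts in $A\cap U$ and leaves $U$ only at its last vertex $v$. Any such $v$ is an exit.

Conversely, suppose that $A$ is adjacent to another group. Take a sequence as in (I3) from a member in $U$ to a member with a path in $\G$ to another group. The first term with a path in $\G$ to a group other than $g$ lies in $U$. That path must leave $U$, so the search succeeds.
\end{proof}

\subsection{Contraction to a single hub}

Fix an integer $K$ with $4\le K\le N$. Phase~1 aims to leave a single active class while rarely using an agent twice as the tail, or twice as the head, of a link.

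\medskip\noindent\textbf{Phase 1 (Contraction).}
The phase consists of $\Theta(\log N)$ \emph{epochs}. At the start of an epoch, every active class is declared \emph{open}, and its root draws a random bit. The \emph{rank} of the class is the pair (bit, ID of the root), ordered lexicographically. The \emph{anchor} of a group is its adjacent active class of least rank, whether open or not.

An epoch has $\lfloor\log_2N\rfloor+1$ \emph{passes}, each of $\Theta(K\log N)$ rounds. Groups change only at the end of a pass, and classes only at the end of an epoch. A pass works as follows.

\smallskip\noindent\emph{(a) Lists.}
A group is \emph{busy} in this pass if, at its start, it is adjacent to an open class other than its anchor. Otherwise it is \emph{idle}. A busy group considers its adjacent open classes other than its anchor. It \emph{parks} those adjacent to no other group, and the rest form its \emph{list}.

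A class is \emph{hit} when a link enters its root. Parked and hit classes are no longer open. All adjacent groups see a hit in the next round and delete the class from their lists.

\smallskip\noindent\emph{(b) Tickets.}
A busy group $g$ owns \emph{tickets}, each of which has a group as its \emph{holder}. It starts with one ticket, held by itself. To make a \emph{request} for a class $A$ in its list, $g$ spends a ticket and asks the leader of the holder to open a link to the root of $A$.

The request is honored if the holder is $g$ or an idle group. It is \emph{refused} if the holder is another busy group. If it is honored, we say that $g$ \emph{obtains} the link, and $g$ receives a new ticket. This ticket is an exit $v$ of $(g,A)$, named in the request, and its holder is the group containing $\varphi(v)$. After every $K$ links obtained in the pass, $g$ also receives an extra ticket, held by itself.

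These rules are executable even though $g$ need not know the holders. By induction, the leader of $g$ reaches the leader of each holder, through the link that produced the ticket. It learns the outcome of a request in the next round, because it sees all links into the root of $A$.

\smallskip\noindent\emph{(c) Stopping.}
The tickets produced by the first $K-1$ links that a group obtains in the pass are called \emph{halting}. A busy group \emph{runs} until its list is empty, one of its requests has been refused, or it has become the holder of a halting ticket. It sees each of these events in the next round and makes no further requests.

\smallskip\noindent\emph{(d) Requests.}
Each busy group starts with $y=N^{-2}$. Suppose that it is running, has a list of size $\ell$, and has obtained $j$ links. It then has $b=1+\lfloor j/K\rfloor$ tickets, and it sets
\[
q=\min\{1,\;y/K,\;b/\ell\}.
\]
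It rounds $q\ell$ at random to a neighboring integer, preserving the mean, and requests a uniformly random subset of its list of that size. Thus it makes at most $b$ requests, and each listed class is requested with probability $q$. It then replaces $y$ by $y+q$.

\smallskip\noindent\emph{(e) Merging groups.}
At the end of the pass, a busy group that obtained a link \emph{points} to the holder of one of its tickets. It uses a refused ticket if there is one. Otherwise it uses a ticket produced by a link in the last round in which it obtained links, which is necessarily unspent. An idle group that honored requests points to one of the groups it served. So a group has a pointer exactly when its leader opened a link in this pass.

Each weak component of the pointer digraph becomes one group. The component has either a unique group without a pointer or a unique cycle. In the first case, that group supplies the new leader. In the second, the leader with least ID on the cycle is appointed.

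Along every pointer, the first leader reaches the second, so (I1) is preserved. Every leader also sees all pointer paths ending at it. It can therefore tell whether it is a new leader, and of which group.

\smallskip\noindent\emph{End of an epoch.}
Each hit class chooses as its parent the anchor that was used by a group obtaining a link into it. Parents have smaller rank, so this defines a forest. Each tree becomes one class and keeps the root of its top class, which was not hit. The root of a parent reaches the root of its child. Hence (I1) holds, and everyone downstream can follow the parents to the new root. A parent and its child are adjacent to a common group, so (I3) holds.

Finally, each group stores the active classes adjacent to it alone. If this would store all its active classes, then by (I2) it is the only group, and it keeps one of them active. Merging vertices and deleting leaves preserve (I2).

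\begin{prop}\label{p:pass}
In a pass, every busy group stops within $\bigO(K\log N)$ rounds. Within an epoch, each pass at least halves the number of busy groups.
\end{prop}

\begin{proof}
A round with $q=1$ or with a refusal is the last running round of the group. If $q=y/K<1$, then $y$ grows by the factor $1+1/K$ while $N^{-2}\le y<K$. In any other round, $q=b/\ell$ and $j$ grows by $b\ge\max\{1,j/K\}$, while $j\le N$. Each of these two cases occurs $\bigO(K\log N)$ times.

For the second claim, we show that a component with at most one busy group becomes idle. Every pointer has a busy endpoint. So a component with no busy group is a single idle group, and it stays idle.

Suppose that $g$ is the only busy group of its component. It was not refused, since it would then point to another busy group. It also held no halting ticket. Indeed, the owner of such a ticket has no other ticket, obtains no further link, and points to $g$. Thus $g$ emptied its list.

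Any other group $g'$ in the component is idle and held a ticket of $g$. It is therefore adjacent to a class $A$ from the list of $g$ that was hit in this pass. As $g'$ is idle, $A$ is its anchor and was its only adjacent open class. The rank of $A$ exceeds that of the anchor of $g$. Hence the anchor of $g$ is the anchor of the merged group, and no other adjacent class is open.
\end{proof}

\begin{prop}\label{p:epoch}
Phase~1 takes $\bigO(K\log^3N)$ rounds and leaves a single active class with probability at least $1-N^{-4}$.
\end{prop}

\begin{proof}
Consider an epoch that starts with $a\ge2$ active classes and ends with $a'$. By Proposition~\ref{p:pass}, no busy group is left after its passes. So a class that is still open is the anchor of all its adjacent groups.

By (I2), each active class shares a group with another one. With probability $1/4$, their bits are $1$ and $0$, respectively. Thus, if $a_1$ classes are hit and $a_2$ are parked, then $\E[a_1+a_2]\ge a/4$.

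The $a_1$ hit classes disappear by merging. At least $a_2-a_1$ parked classes have no child. These are still adjacent to a single group, and they are stored unless $a'=1$. Also $a_1+a_2\le a-1$, because the class of least rank stays open. In all cases $a'\le a-(a_1+a_2)/2$, and so
\[
\E[a'-1]\le\tfrac78(a-1).
\]
After $\bigO(\log N)$ epochs, Markov's inequality gives the claim.
\end{proof}

We next bound the waste in Phase~1. We count one link for each honored request, which can only overestimate $L$.

A pair $(g,A)$ is \emph{pending} in a round if $g$ is running and $A$ is in its list. A pending pair is \emph{disturbed} if, in that round, another group obtains a link into $A$ or receives a halting ticket held by $g$. A link obtained by $g$ into $A$ is \emph{conflicting} if $(g,A)$ is disturbed in the same round.

A link is \emph{repeated} if its tail opened an earlier link, with ties ordered arbitrarily. A leader is \emph{stale} if it has already opened a link. Let $D_1$ be the number of conflicting links, plus the number of repeated links, plus the number of stale leaders at the end of Phase~1.

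\begin{prop}\label{p:waste}
We have $\E[D_1]=\bigO(\alpha/K)$. The non-conflicting links have distinct sources as heads, and none of these is a root at the end of Phase~1.
\end{prop}

\begin{proof}
A class is hit in only one round, and its root ceases to be a root after that epoch. If several links enter it, they are all conflicting. This proves the second claim. Consequently, if Phase~1 has $\Lambda$ links, of which $Z$ are conflicting, then $\Lambda\le\alpha+Z$.

\emph{Conflicting links.}
Fix a pass, the state at its start, and a pair $(g,A)$. Let $q_r$ be the value of $q$ for $g$ in round $r$. Given the past, disturbance in round $r$ depends only on the random choices of the other groups. It is therefore independent of whether $g$ requests $A$.

A disturbed pair is never pending again, so it is disturbed in at most one round $\tau$. It was pending in all earlier rounds of the pass. Since $q\le y/K$, the probability that it produces a conflicting link is at most
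\[
\E\big[q_\tau\mathbf 1_{\tau<\infty}\big]\le
\frac1K\Big(N^{-2}+\E\sum_r q_r\mathbf 1_{\text{pending in }r}\Big).
\]
The last expectation is the expected number of requests of $g$ for $A$.

Over all passes there are $\bigO(\alpha N\log^2N)$ pairs. There are at most $2\Lambda$ requests, because each refused request spends a ticket produced by a link. Summing gives
\[
\E Z\le\frac{\bigO(\alpha)+2\E\Lambda}{K}\le\frac{\bigO(\alpha)+2\E Z}{K}.
\]
As $K\ge4$, we get $\E Z=\bigO(\alpha/K)$ and $\E\Lambda=\bigO(\alpha)$.

\emph{Cycles.}
We claim that every pointer cycle contains a busy group that obtained, in that pass, either at least $K$ links or a conflicting link.

Suppose first that the cycle contains an idle group. Its predecessor points to it through an unspent ticket, and it has honored a different ticket. Both tickets were produced by links into its anchor, so both links are conflicting.

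Suppose now that all groups on the cycle are busy and obtained fewer than $K$ links each. Each points to the holder of the halting ticket produced by its last link, and that holder obtains no link in a later round. Going around the cycle shows that all these last links occur in the same round. They are therefore conflicting.

This proves the claim, so there are at most $\Lambda/K+Z$ cycles in total.

\emph{Repeated links and stale leaders.}
Within a pass, a busy leader opens links beyond its first only by using extra tickets. This happens at most $\Lambda/K$ times overall. An idle leader that opens $j\ge2$ links holds at least $j$ tickets. All were produced by links into its anchor, and these links are conflicting. This accounts for at most $Z$ repeated links overall.

A leader that opens a link in a pass remains a leader only by being appointed on a cycle. Charge to that cycle its next link or, if there is none, its being stale at the end. Each cycle is charged at most once. Altogether, $D_1\le3Z+2\Lambda/K$.
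\end{proof}

\subsection{Completing the augmentation}

Suppose that Phase~1 leaves a single active class. Its root $h$ is the \emph{hub}. By (I1) and (I2), it reaches every leader. The \emph{stock} of a leader is the set of roots of the stored classes adjacent to its group. Each of these roots reaches that leader.

From now on, each leader opens one link, after which it is \emph{done}. The link goes to $h$ or to a member of a set of roots called the \emph{pool}. Initially the pool is $\{h\}$. A leader \emph{takes} a pool member by linking to it, which removes that member from the pool. When a leader is done, its stock joins the pool.

By induction, all pool members and all done leaders reach $h$. Hence $h$ knows the pool, and so does every leader. The hub learns its role from the first done leader. Until then, every source can make the hub's random choices, as these open no links. If Phase~1 fails, each leader treats the root of one adjacent active class as its hub, and undefined instructions are skipped.

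\medskip\noindent\textbf{Phase 2 (Filling the pool).}

\noindent\emph{(a)} Every stale leader links to $h$. Every other leader does so independently with probability $1/K$. These links do not remove $h$ from the pool.

\noindent\emph{(b)} This step lasts $K$ rounds. Each remaining leader with at least two roots in stock chooses a \emph{slot}, the maximum of two independent uniform elements of $\{1,\dots,K\}$. In that round, it takes a uniformly random member of the current pool.

\begin{prop}\label{p:pool}
Let $D_2$ count the links of Phase~2(b) whose head was already taken by another link of that step, with ties ordered arbitrarily. Then $\E[D_2]\le5\beta/K$.
\end{prop}

\begin{proof}
Suppose that $m\ge2$ leaders take part. On average, $m/K^2$ of them choose slot $1$. A given pair chooses slot $j\ge2$ with probability $(2j-1)^2/K^4$. Given this, the number $B$ of leaders with earlier slots is binomial with parameters $m-2$ and $p=(j-1)^2/K^2$.

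Each earlier leader enlarged the pool, so the pool has at least $1+B$ members. The pair therefore chooses the same head with probability at most $\E[1/(1+B)]\le1/((m-1)p)$. Summing over pairs and slots,
\[
\E D_2\le\frac m{K^2}+\frac m{2K^2}\sum_{j=2}^K\frac{(2j-1)^2}{(j-1)^2}\le\frac{5m}K .
\]
\end{proof}

Every remaining leader has at most one root in stock. Let $P$ be the size of the pool after Phase~2. Let $m_1$ be the number of leaders with exactly one root in stock that acted in Phase~2(a). The hub sets
\[
M=1+\max\{m_1,\lfloor P/K\rfloor\}.
\]
Since $P\ge1+m_1$, we have $M\le P$.

Let $\G_1$ be the network at the end of Phase~1. Let $\mathcal W$ consist of $h$ and all agents with a path in $\G_1$ to a done leader. The \emph{frontier} is the set of $v\notin\mathcal W$ for which some path of $\G_1$ from $h$ to $v$ has all its other vertices in $\mathcal W$. The hub can compute both sets.

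A leader that is not done has opened no link, so it lies outside $\mathcal W$. Hence an empty frontier means that all leaders are done. Moreover, if $v\notin\mathcal W$, then the leader of the group containing $\varphi(v)$ is not done.

\medskip\noindent\textbf{Phase 3 (Calling the remaining leaders).}
The phase lasts $\Theta(K\log^2N)$ rounds. The hub keeps a copy $\mathcal F$ of the frontier and recomputes it only when $\mathcal F\subseteq\mathcal W$.

In each round with $\mathcal F\setminus\mathcal W\ne\emptyset$, the hub draws $v_1,\dots,v_M$ independently and uniformly from this set. It pairs them with distinct pool members $s_1,\dots,s_M$. A leader whose group contains some $\varphi(v_i)$ is \emph{called}, and it takes $s_i$ for the least such $i$.

There is one exception. In the first round that starts with fewer than $2M$ pool members, no calls are made. Instead, all remaining leaders with empty stock link to $h$, leaving the pool unchanged. We call these \emph{overflow links}.

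\smallskip
Before the exceptional round, the pool shrinks by at most $M$ per round. Afterwards, its size is constant. So it always has the $M$ members that are needed.

\begin{prop}\label{p:calls}
If Phase~1 leaves a single active class, then all leaders are done after Phase~3 with probability at least $1-3N^{-4}$.
\end{prop}

\begin{proof}
Let $\omega(v)\ge1$ be the number of leaders to which $v$ has a path in $\G_1$. An agent with $\omega(v)>5K\ln N$ stays outside $\mathcal W$ after Phase~2(a) with probability at most $N^{-5}$. Thus, except with probability $N^{-4}$, all frontier agents have $\omega(v)\le5K\ln N$.

Let $n_1$ be the total number of leaders with exactly one root in stock. If $n_1\ge32K\ln N$, a Chernoff bound gives $m_1\ge n_1/(2K)$, except with probability $N^{-4}$. We may therefore also assume that $(n_1+P)/M=\bigO(K\log N)$.

Each recomputation lowers the maximum of $\omega$ on $\mathcal F$. Indeed, the path from $h$ that defines a new frontier agent $v'$ passes through an old frontier agent $v$. Now $v\in\mathcal W\setminus\{h\}$, so $v$ has a path in $\G_1$ to a done leader, whereas $v'$ has none. Hence $\omega(v')<\omega(v)$, and there are at most $5K\ln N$ nonempty sets $\mathcal F$.

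Call a round of calls \emph{good} if it at least halves $|\mathcal F\setminus\mathcal W|$ or calls at least $M/2$ leaders. There are $\bigO(K\log^2N)$ rounds of the first kind. The pool never grows in Phase~3, and a called leader with empty stock shrinks it. So at most $n_1+P$ leaders are called, and there are $\bigO(K\log N)$ rounds of the second kind.

Given the past, a round of calls is good with probability at least $1/2$. To see this, reveal the samples in order. Say that $v\in\mathcal F\setminus\mathcal W$ is \emph{covered} once the leader of the group containing $\varphi(v)$ has been called. Covered agents join $\mathcal W$ after the round. Declare a sample successful if it is uncovered, or if at least half of the set is already covered. Each sample is successful with conditional probability at least $1/2$. So with probability at least $1/2$ there are at least $M/2$ successes, and then the round is good.

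By another Chernoff bound, $\bigO(K\log^2N)$ rounds empty the frontier, except with probability $N^{-4}$.
\end{proof}

\medskip\noindent\textbf{Phase 4 (Closing).}
The hub links to every pool member other than itself. In the next round, as a safeguard, each target $t$ links to every source $s\leads t$ that is outside its current SCC.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $4\le K\le N$, and let $\G$ be weakly connected. Under Assumptions~\ref{as:id}--\ref{as:round}, Phases~1--4 take $\bigO(K\log^3N)$ rounds, always produce a strongly connected network, and satisfy
\[
\E\big[\max\{L-\gamma-1,\,0\}\big]\le C\gamma/K .
\]
\end{theorem}

\begin{proof}
The round bound follows from the lengths of the phases. The initial adjacency graph is connected, so the safeguard puts all sources and targets in one SCC. Every agent lies on a walk from a source to a target, so the final network is strongly connected.

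By Propositions~\ref{p:epoch} and~\ref{p:calls}, Phase~1 or Phase~3 fails with probability at most $4N^{-4}$. Since $L\le N^2$, this contributes at most $4N^{-2}\le\gamma/K$ to the expectation.

Suppose that neither fails. Every target reaches its leader, and hence $h$. Every stored root entered the pool and received a link from a leader or from $h$. So $h$ reaches every root, and hence every source. The safeguard therefore opens no link.

Set aside the conflicting and repeated links of Phase~1, the links of Phase~2(a), and the links counted by $D_2$. Let $D$ be their number. By Propositions~\ref{p:waste} and~\ref{p:pool},
\[
\E D\le\E D_1+\beta/K+\E D_2=\bigO(\gamma/K).
\]
We count the other links in two cases.

If there is no overflow link, their heads are distinct sources. So there are at most $\alpha$ of them.

If there is an overflow link, the final pool has at most $2M-1$ members, which bounds the number of links in Phase~4. The other links have distinct targets as tails, since stale leaders acted only in Phase~2(a). So there are at most $\beta+2M-1$ in all.

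In both cases $L\le\gamma+1+D+2(M-1)$. Finally, $M-1\le D+\alpha/K$, which gives the bound.
\end{proof}

Since $N$ is only an upper bound, a larger $K$ is handled by replacing $N$ with $\max\{N,K\}$. Taking $K=\Theta(1/\varepsilon)$ gives $\E L\le(1+\varepsilon)\gamma+1$ in $\bigO(\varepsilon^{-1}\log^3(N/\varepsilon))$ rounds. The additive $1$ can be removed by letting the leaders act one at a time.

\begin{theorem}\label{th:exact}
Let $0<\delta\le1/3$, and suppose that the agents also know a bound $\Gamma$ with $\gamma\le\Gamma\le N$. Then there is a protocol with $\bigO\big((\Gamma^2+\Gamma\log^3(N/\delta))/\delta\big)$ rounds that always produces a strongly connected network and has $L=\gamma$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Run Phase~1 with $K$ a sufficiently large multiple of $\Gamma/\delta$. By Propositions~\ref{p:epoch} and~\ref{p:waste}, with probability at least $1-\delta/2$ it leaves a single active class and $D_1=0$.

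Replace Phases~2 and~3 by two windows of $\lceil\Gamma^2/\delta\rceil$ rounds each. A leader with nonempty stock acts in a uniformly random round of the first window, and a leader with empty stock in a uniformly random round of the second. It takes a pool member, or links to $h$ if the pool is empty. With probability at least $1-\delta/2$, no two leaders act together. In that case the pool is never empty in the first window.

Now run Phase~4. As before, the safeguard opens no link. If no leader found the pool empty, all heads are distinct sources, so $L\le\alpha$. Otherwise Phase~4 opens no link and all tails are distinct targets, so $L\le\beta$. Lemma~\ref{lem:ET} gives $L=\gamma$.
\end{proof}

\subsection{Lower bounds}

Both lower bounds hold under Assumptions~\ref{as:id}--\ref{as:round}, even if the agents know $\alpha$, $\beta$ and $|\mathcal V|$ and share their random numbers.

\begin{theorem}\label{th:lin}
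For every $\Gamma\ge2$ there is a weakly connected digraph with $2\Gamma-1$ agents and $\gamma=\Gamma$ that has the following property. Every execution that makes it strongly connected with at most $\Gamma+x$ links takes at least $(\Gamma-1)/(x+1)$ rounds.
\end{theorem}

\begin{proof}
Let $k=\Gamma-1$, and take the edges $(h,t_i)$ and $(s_i,t_i)$ for $1\le i\le k$. Call the pair $\{s_i,t_i\}$ \emph{exposed} once a link leaves it. Until then, no agent outside the pair knows the ID of $s_i$. Let $e_r$ be the number of pairs exposed after round $r$, so that $e_0=0$.

For each of these pairs, choose a leaving link opened by round $r$. A source entered by a chosen link is either $h$ or lies in a pair exposed by round $r-1$. Thus at least $k-e_{r-1}$ sources are entered by no chosen link, and each of them needs another link. It follows that
\[
k+1+x\ge e_r+k-e_{r-1}.
\]
So at most $x+1$ pairs are exposed per round. All $k$ pairs must be exposed in the end.
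\end{proof}

\begin{theorem}\label{th:quad}
Let $\Gamma\ge3$ and $0<\delta\le1/3$. There is a family of weakly connected digraphs with $\alpha=\beta=\Gamma$ and $\lceil(\Gamma-1)^2/\delta\rceil+\Gamma+1$ agents that has the following property. If a protocol makes each of them strongly connected with exactly $\Gamma$ links within $R$ rounds, with probability at least $1-\delta$, then
\[
R\ge\frac{(\Gamma-2)^2}{24\,\delta}.
\]
\end{theorem}

\begin{proof}
Let $k=\Gamma-1$ and $B=\lceil k^2/\delta\rceil$. For a $k$-subset $I$ of $\{1,\dots,B\}$, define $\G_I$ by the edges
\[
(h,i)\ \ (1\le i\le B),\quad (s_i,i)\ \ (i\in I),\quad (i,d)\ \ (i\notin I).
\]
The IDs of $h$, $d$, $i$ and $s_i$ do not depend on $I$. The sources are $h$ and the $s_i$, and the targets are $d$ and the members of $I$.

\emph{Successful executions are sequential.}
In a successful execution, the $k+1$ links form a bijection from the targets to the sources. Let $i_1$ be the tail of the link into $h$, let $i_2$ be the tail of the link into $s_{i_1}$, and continue until the tail is $d$. This lists all of $I$, because otherwise no edge or link would leave the union of the unlisted pairs $\{i,s_i\}$. So the links are
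\begin{equation}\label{eq:chain}
(i_1,h),\ (i_2,s_{i_1}),\ \dots,\ (i_k,s_{i_{k-1}}),\ (d,s_{i_k}).
\end{equation}
Only $i$ and $s_i$ know the ID of $s_i$ until $i$ has opened its link. Hence the links in~\eqref{eq:chain} are opened in strictly increasing rounds.

\emph{Reduction to a game.}
By averaging, fix all random numbers so that the protocol succeeds for at least a fraction $1-\delta$ of the sets $I$. Throw $k$ balls independently and uniformly into $B$ bins. In each of $R$ rounds, a player inspects a set of bins not inspected before. The game is lost if that set contains two or more balls. Otherwise it is won as soon as $k-1$ balls have been found.

The protocol yields a strategy. Suppose that balls have been found in bins $i_1,\dots,i_j$, in known rounds. Consider an uninspected bin $i$. Imagine that $i\in I$ and that the only links so far are the first $j$ of~\eqref{eq:chain}, opened in those rounds. The agents reaching $i$ would then be $h$, the pair $\{i,s_i\}$, and the $j$ pairs already found. Their states would not depend on the rest of $I$. The player inspects $i$ exactly when agent $i$ would open a link in the current round.

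Suppose that the balls occupy $k$ distinct bins, forming a set $I$ on which the protocol succeeds. By induction on the rounds, the occupied bins inspected in a round are exactly the members of $I$ that act in it. So the player wins. The winning probability is thus at least
\[
\Big(1-\frac{k^2}{2B}\Big)(1-\delta)\ge1-\frac{3\delta}2\ge\frac12 .
\]

\emph{Analysis of the game.}
Let $a_r$ and $c_r$ be the conditional probabilities, given the past, of finding exactly one ball and at least two balls in round $r$. Both are zero once the game has ended.

While the game continues, the $m\ge2$ remaining balls are independent and uniform on the uninspected bins. If a fraction $p$ of those bins is inspected, then
\[
a_r=mp(1-p)^{m-1},\quad c_r\ge\binom m2p^2(1-p)^{m-2}.
\]
Hence $a_r^2\le4c_r$. The probability of losing is $\E\sum_rc_r\le3\delta/2$. By the Cauchy--Schwarz inequality,
\[
\frac{k-1}2\le\E\sum_{r=1}^Ra_r\le2\Big(R\,\E\sum_{r=1}^Rc_r\Big)^{1/2}\le\sqrt{6R\delta}.
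\]
Squaring gives the claim.
\end{proof}

In particular, let $\Gamma=3$ and $\delta\to0$. No protocol that always opens exactly $\gamma$ links has a worst-case number of rounds bounded by a function of $\gamma$ alone.

Let $R(\Gamma,N,x)$ be the least number of rounds in which some protocol, given $\Gamma$ and $N$, achieves strong connectivity with $L\le\gamma+x$. We require this with probability at least $2/3$ on every weakly connected digraph with at most $N$ agents and $\gamma\le\Gamma$.

\begin{corollary}\label{cor}
Fix $c>2$. If $\Gamma\ge3$ and $3\Gamma^2\le N\le\Gamma^c$, then $R(\Gamma,N,0)=\Theta(\Gamma^2)$. For all integers $1\le x\le\Gamma$,
\[
\frac{\Gamma-1}{x+1}\le R(\Gamma,N,x)\le\bigO\Big(\frac{\Gamma\log^3\Gamma}{x}\Big).
\]
\end{corollary}

\begin{proof}
For $x=0$, use Theorems~\ref{th:exact} and~\ref{th:quad} with $\delta=1/3$. For $x\ge1$, the lower bound is Theorem~\ref{th:lin}. The upper bound follows from Theorem~\ref{th:main} with $K=\max\{4,\lceil3C\Gamma/x\rceil\}$ and Markov's inequality.
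\end{proof}

\section{Illustrative Examples}

\subsection{How tickets save links}

Consider the edges $(s_i,t)$ for $0\le i\le m$ and $(s_i,t_i)$ for $1\le i\le m$. Suppose that $\{s_0\}$ is the anchor of $\{t\}$. Then $\{t\}$ is busy and every $\{t_i\}$ is idle. If $t$ itself linked to all of $s_1,\dots,s_m$, every $t_i$ would still need a leaving link. The total would be at least $2m$, although $\gamma=m+1$.

With tickets, $t$ links to some $s_i$, then $t_i$ opens the next link on its behalf, and so on. A single such chain would take at least $m$ rounds. The at most $m/K$ extra tickets start parallel chains, and the list is emptied in $\bigO(K\log N)$ rounds.

\subsection{Why simultaneous links need care}

When $\alpha,\beta>1$, a link $(t,s)$ is called \emph{tight} in~\cite{RPP} if another source has a path to $t$ and $s$ has a path to another target. One tight link lowers $\gamma$ by one. Proposition~2 of the arXiv version of~\cite{RPP} asserts that $k$ tight links with endpoints in distinct SCCs lower $\gamma$ by $k$.

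This fails for the edges $(s_i,t_j)$ with $i,j\in\{1,2\}$, together with $(s_1,t_3)$ and $(s_3,t_3)$. The links $(t_1,s_1)$ and $(t_2,s_2)$ are tight. Together they create the new s-SCC $\{s_1,s_2,t_1,t_2\}$, so $\gamma$ drops only from $3$ to $2$. Our proofs do not use that assertion. Interference between simultaneous links is bounded in Proposition~\ref{p:waste}.

\subsection{The value of one spare link}

In the network $\G_I$ of Theorem~\ref{th:quad}, agent $d$ knows $I$ after the first flooding. In an exact solution, however, it must act last. With one spare link, $d$ can link to $h$ at once and so reveal $I$ to all targets. The members of $I$ then open the first $k$ links of~\eqref{eq:chain} in order of ID, and $h$ links to $s_{i_k}$. This uses $\Gamma+1$ links in $\Gamma+1$ rounds, compared with $\Omega(\Gamma^2)$ rounds for $\Gamma$ links.

\section{Conclusions}

We studied distributed strong connectivity augmentation when every long-range contact is counted. In the setting of Corollary~\ref{cor}, an allowance of $x\ge1$ spare links leads to $\Gamma/x$ rounds up to logarithmic factors, while the exact optimum takes $\Theta(\Gamma^2)$ rounds.

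We do not know whether the factor $\log^3N$ can be removed, or whether a deterministic protocol can match Theorem~\ref{th:main}. It is also open how the trade-off changes when messages are short or when time is measured in single communication steps.

\end{document}
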